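\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mJ}{\mathcal J}
\newcommand{\mY}{\mathcal Y}
\newcommand{\mS}{\mathcal S}
\newcommand{\mF}{\mathcal F}
\newcommand{\mA}{\mathcal A}
\newcommand{\mC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\Pb}{\mathbb P}

\begin{document}
\pagestyle{plain}

\title{Sharp Bounds for Roy Models in Centralized Assignment Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

In a Roy model of centralized admissions, a student's ranking orders her potential outcomes, and stochastic monotonicity links students with different scores. Bertanha, Henry, Luflade, Mourifi\'e and Razavi (2026) derive bounds from both restrictions, but prove sharpness only without monotonicity and for one outcome level at a time. We obtain the sharp bounds under both restrictions, for any number of programs and any consideration sets. The same formula gives the identified set of entire counterfactual distributions and all testable implications. With finitely many outcome values, or under a regularity condition, the bounds stay sharp when continuity is imposed at every score. The gain can be maximal: with two programs, a probability can be point identified while the earlier bounds are $[0,1]$. Two programs also suffice to make the identified set an arbitrary packing polytope with zero--one constraints, and no bound that uses monotonicity at a fixed number of outcome levels is sharp in general.

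\section{Introduction}

Centralized admissions systems ration university programs through score cutoffs (Azevedo and Leshno, 2016). Comparing applicants on the two sides of a cutoff reveals the return to a program for marginal students, as in Kirkeboen, Leuven and Mogstad (2016). A reform of capacities or priorities also moves students who are far from any cutoff, and the data alone say nothing about their outcomes in the programs they would enter.

Bertanha, Henry, Luflade, Mourifi\'e and Razavi (2026), henceforth BHLMR, bound these outcomes with two restrictions. Under the Roy restriction, students rank programs by potential outcomes. Under monotonicity, each potential outcome increases stochastically with the score. Their Theorem~2 combines the two into closed-form bounds. Their Theorem~3 gives sharp bounds on a counterfactual CDF, but it drops monotonicity and treats one outcome level at a time. They point out that their bounds are not functionally sharp, and that the sharp bounds under monotonicity are the values of a linear program over families of conditional CDFs. They do not solve this program, which has a continuum of unknowns and constraints when scores are continuous.

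We characterize its value. The analyst puts a price on finitely many monotonicity inequalities and then maximizes, student by student, a price-adjusted payoff over the outcomes that agree with the student's ranking. This takes one pass through the list. Every choice of prices gives a valid bound, and the infimum over prices is sharp (Theorem~\ref{thm:dual}). The bounds of BHLMR use at most one price for each list and score. Our formula also gives all testable implications, and the joint identified set of any finite collection of potential and counterfactual outcome distributions (Theorem~\ref{thm:cf}).

Like Theorem~3 of BHLMR, these results use continuity in the score only through what it identifies at the cutoffs. Theorem~\ref{thm:cont} goes further and imposes continuity everywhere. The bounds do not move if outcomes take finitely many values, or if the true distributions satisfy a regularity condition. In these cases they are sharp under all four assumptions of BHLMR.

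The sharp bound is a convex minimization rather than a closed form, and Theorem~\ref{thm:packing} explains why. With only two programs, the identified set can be any packing polytope with zero--one constraints, so a sharp formula has to solve the linear programs on all such polytopes. The closed-form bounds see only the surrounding cube. In particular, they can equal $[0,1]$ for a probability that is point identified.

Our work belongs to the literature on partial identification with monotone instruments, started by Manski and Pepper (2000). Mourifi\'e, Henry and M\'eango (2020) and Henry, M\'eango and Mourifi\'e (2024) study two-sector Roy models with stochastically monotone instruments, and the first of these papers stresses the difference between pointwise and functional sharpness. The device of pricing moment restrictions and maximizing out the latent variables is not ours. Versions of it appear in Ekeland, Galichon and Henry (2010), Beresteanu, Molchanov and Molinari (2011), Schennach (2014) and Li (2026). Here it must handle a continuum of inequalities, including inequalities at scores of probability zero, such as the cutoffs. Theorem~\ref{thm:packing} is in the spirit of the universality theorem of De Loera and Onn (2006) for three-way tables. Boushehrian, Badri, Akbari and Kiyavash (2026) establish a different limit on analytical bounds, in the discrete instrumental variable model.

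Section~\ref{sec:frame} sets out the model. Section~\ref{sec:bounds} states the results for a common scalar score and works through an example. Section~\ref{sec:ext} turns to program-specific scores, unbounded outcomes and inference. Proofs and additional results are in the appendices.

\section{General framework and methodology}\label{sec:frame}

The model and Assumptions~\ref{ass:stab}--\ref{ass:mon} are those of BHLMR.

\subsection{Model primitives}

The programs are $\mJ=\{1,\dots,J\}$, and $\mJ^0=\mJ\cup\{0\}$ adds the outside option. A student has potential outcomes $(Y_0,\dots,Y_J)$, a grade $S$ with support $\mS$, and a rank-order list $P$ of programs. Until Section~\ref{sec:ext}, the grade is scalar and outcomes lie in a compact set $\mY\subset\mathbb R$. Grades and outcomes may be discrete, continuous or mixed.

Each list $p$ has a known consideration set $\mC(p)$, with $\{0\}\cup p\subseteq\mC(p)\subseteq\mJ^0$. We write $j\succ_pk$ if $j$ is listed, $k\in\mC(p)$, and $k$ is unlisted or listed below $j$. Given cutoffs $c_j$, let $B(s)=\{j:s\ge c_j\}$ and $B^0(s)=\{j:s>c_j\}$. For a set $B$ of programs, $p(B)$ is the first entry of $p$ that lies in $B$, or $0$ if there is none.

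\subsection{What the analyst observes}

The analyst knows the cutoffs and the distribution of $(P,S,D,Y)$, where $D$ is the assignment and $Y=Y_D$. We fix Borel versions of the observed conditional distributions given $S=s$, for all $s\in\mS$. Let $\pi_s(p)=\Pb[P=p\mid S=s]$. A \emph{cell} is a pair $(p,s)$ with $\pi_s(p)>0$, and sums over $p$ run over cells. The unknowns are
\[
F_j(y|p,s)=\Pb[Y_j\le y\mid P=p,S=s],\qquad G_j(y|s)=\sum_p\pi_s(p)F_j(y|p,s).
\]

\subsection{Parameters of interest}

A \emph{window} is either a point mass $\delta_t$ with $t\in\mS$, or the distribution of $S$ given $S\in I$ for an interval $I$ of positive probability. Let $\mu_0$ be a finite positive combination of windows. A \emph{target distribution} is a CDF of the form
\begin{equation}\label{eq:target}
\nu_F(y)=\int\sum_p\pi_s(p)\sum_{j\in\mJ^0}w(j,p,s)F_j(y|p,s)\,\mu_0(ds),
\end{equation}
with known, bounded, nonnegative Borel weights $w$. There are three leading cases.

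First, let a reform assign students by a known rule $\varphi^c(p,s)$. If $\mu_0$ is the distribution of $S$ and $w(j,p,s)=\I\{\varphi^c(p,s)=j\}$, then $\nu_F$ is the CDF of the counterfactual outcome $Y^c$. The distributional effect of the reform is $\theta(y)=\Pb[Y^c\le y]-\Pb[Y\le y]$. Second, a constant rule gives the CDF of $Y_j$. Third, $\mu_0=\delta_s$ with weight $1/\pi_s(p)$ on a single pair $(j,p)$ gives $F_j(\cdot|p,s)$.

More generally, a \emph{parameter} is a functional
\begin{equation}\label{eq:param}
\tau(F)=\int\sum_p\pi_s(p)\sum_{j\in\mJ^0}\int g_j(u,p,s)\,F_j(du|p,s)\,\mu_0(ds).
\end{equation}
The payoffs $g_j$ are \emph{regular} if they are bounded, Borel and continuous in $u$. We allow any pointwise decreasing limit of regular payoffs, with values in $[-\infty,\infty)$. Thus $\int h\,d\nu_F$ is a parameter when $h$ is continuous, when $h(u)=\I\{u\le y\}$, and when $h(u)=-\I\{u<y\}$. A sum of parameters is a parameter.

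\subsection{Identifying assumptions}

\begin{assumption}[Stability]\label{ass:stab}
$D=P(B(S))$.
\end{assumption}

\begin{assumption}[Continuity]\label{ass:cont}
If $\pi_s(p)>0$ for all $s$ near $s_0$, then $s\mapsto F_j(y|p,s)$ is continuous at $s_0$ for all $j\in\mJ^0$ and all $y$.
\end{assumption}

\begin{assumption}[Roy]\label{ass:roy}
$j\succ_Pk$ implies $Y_j\ge Y_k$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{ass:mon}
For all $j\in\mJ$ and all $y$, $s\mapsto G_j(y|s)$ is nonincreasing on $\mS$.
\end{assumption}

Fix a cell and let $a=p(B(s))$ and $b=p(B^0(s))$. Assumptions~\ref{ass:stab} and~\ref{ass:cont} give
\begin{equation}\label{eq:pin}
\begin{aligned}
F_a(y|p,s)&=H_a(y|p,s):=\Pb[Y\le y\mid P=p,S=s],\\
F_b(y|p,s)&=H_b(y|p,s):=\lim_{s'\uparrow s}\Pb[Y\le y\mid P=p,S=s'].
\end{aligned}
\end{equation}
The second line applies when $b\ne a$ and $p$ is submitted at all grades near $s$. Let $\mA(p,s)$ be $\{a,b\}$ in that case and $\{a\}$ otherwise. We take $H_b$ to be a CDF on $\mY$ with $H_a\le H_b$, since otherwise Assumptions~\ref{ass:stab}--\ref{ass:roy} are already rejected.

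\begin{definition}
A family $F$ of CDFs $F_j(\cdot|p,s)$ on $\mY$, measurable in $s$ for the completed distribution of $S$, is \emph{admissible} if
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item $F_k(\cdot|p,s)=H_k(\cdot|p,s)$ in every cell, for all $k\in\mA(p,s)$;
\item $F_j(\cdot|p,s)\le F_k(\cdot|p,s)$ in every cell, whenever $j\succ_pk$;
\item $F$ satisfies Assumption~\ref{ass:mon}.
\end{enumerate}
The set of admissible families is $\mF$.
\end{definition}

The convex set $\mF$ is the identified set of $F$ under Assumptions~\ref{ass:stab}, \ref{ass:roy} and~\ref{ass:mon} and the implications~\eqref{eq:pin} of Assumption~\ref{ass:cont}. The conditions are clearly necessary. For sufficiency, use the quantile construction of BHLMR: draw $V$ uniformly on $(0,1)$, independently of $(P,S)$, and put $Y_j=F_j^{-1}(V|P,S)$ and $D=P(B(S))$. This model reproduces the data by (F1) and satisfies Assumption~\ref{ass:roy} by (F2).

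\section{Bounds with common scalar grade}\label{sec:bounds}

\subsection{Bounds on the potential outcome distributions}

\subsubsection{The Roy set}

In cell $(p,s)$ and at rank $v\in(0,1)$, the vector of quantiles of an admissible family belongs to
\[
R(p,s,v)=\bigl\{u\in\mY^{J+1}:\ u_j\ge u_k\text{ if }j\succ_pk,\quad u_k=H_k^{-1}(v|p,s)\text{ for }k\in\mA(p,s)\bigr\}.
\]
This set is compact and nonempty. If $\mA(p,s)=\{a\}$, it contains a constant vector. Otherwise, give the value $H_a^{-1}(v|p,s)$ to $a$ and the programs listed above it, and the value $H_b^{-1}(v|p,s)$ to all other alternatives.

\subsubsection{Pricing monotonicity}

Write $\omega\le\omega'$ for two windows if every grade in the point or interval defining $\omega$ is at most every grade in the one defining $\omega'$. A \emph{comparison} is a tuple $(j,y,\omega,\omega')$ with $j\in\mJ$ and $\omega\le\omega'$. It stands for the following consequence of Assumption~\ref{ass:mon}:
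\begin{equation}\label{eq:comp}
\int G_j(y|s)\,\omega(ds)\ \ge\ \int G_j(y|s)\,\omega'(ds).
\end{equation}
A \emph{price system} $\lambda$ is a finite, possibly empty, collection of comparisons $(j_i,y_i,\omega_i,\omega_i')$ with prices $\lambda_i>0$.

Given $\tau$ and $\lambda$, let $\mu$ be a finite measure that dominates $\mu_0$ and the windows of $\lambda$. With the convention $0\cdot(-\infty)=0$, define the adjusted payoffs
\[
f_j(u,p,s)=g_j(u,p,s)\frac{d\mu_0}{d\mu}(s)+\sum_{i:\,j_i=j}\lambda_i\,\I\{u\le y_i\}\,\frac{d(\omega_i-\omega_i')}{d\mu}(s),
\]
and set\footnote{The supremum in~\eqref{eq:gamma} is measurable. Write $\mY^{J+1}$ as a countable union of compact boxes on which the price indicators are constant. On each box, the constrained maximum is a decreasing limit of maxima of regular payoffs penalized by $n\rho$, where $\rho$ is defined in Appendix~\ref{app:proofs}.}
\begin{equation}\label{eq:gamma}
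\Gamma(\tau,\lambda)=\int\sum_p\pi_s(p)\int_0^1\ \sup_{u\in R(p,s,v)}\ \sum_{j\in\mJ^0}f_j(u_j,p,s)\ dv\,\mu(ds).
\end{equation}
This number is determined by the data. It does not depend on the choice of $\mu$, because the supremum is positively homogeneous, and it is convex in the prices.

The supremum is computed by one pass through the list $p=(p_1,\dots,p_m)$. Drop the arguments $(p,s)$, and for $k\in\mA(p,s)$ set $f_k=-\infty$ away from $H_k^{-1}(v)$. Let
\[
W_{m+1}(u)=\sum_{k\in\mC(p)\setminus p}\ \sup_{u'\le u}f_k(u'),\qquad W_i(u)=\sup_{u'\le u}\bigl\{f_{p_i}(u')+W_{i+1}(u')\bigr\}.
\]
Then the supremum equals $W_1(\max\mY)+\sum_{k\notin\mC(p)}\sup f_k$.

\begin{theorem}\label{thm:dual}
For every parameter $\tau$,
\begin{equation}\label{eq:dual}
\sup_{F\in\mF}\tau(F)\ =\ \inf_\lambda\Gamma(\tau,\lambda).
\end{equation}
The supremum is attained if $\mF$ is nonempty, and both sides are $-\infty$ if $\mF$ is empty. In particular, $\mF$ is nonempty if and only if $\Gamma(0,\lambda)\ge0$ for every price system $\lambda$.
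\end{theorem}

The theorem needs no strict monotonicity and no smoothness of the data.

\subsubsection{Relation to the closed-form bounds}

Let $U_j(y|p,s)$ be the smallest $H_k(y|p,s)$ over $k\in\mA(p,s)$ with $k=j$ or $j\succ_pk$, or $1$ if there is no such $k$. Let $L_j(y|p,s)$ be the largest over $k=j$ or $k\succ_pj$, or $0$ if there is none. Theorem~2 of BHLMR bounds $F_j(y|p,s)$ above by the smaller of $U_j(y|p,s)$ and
\begin{equation}\label{eq:old}
\frac1{\pi_s(p)}\Bigl[\inf_{s'\le s}\sum_{p'}\pi_{s'}(p')U_j(y|p',s')-\sum_{p'\ne p}\pi_s(p')L_j(y|p',s)\Bigr].
\end{equation}
Their lower bound is symmetric, with $L$ and $U$ exchanged and a supremum over $s'\ge s$.

For $\min\mY\le y<\max\mY$, the empty price system gives $U_j(y|p,s)$. The single comparison $(j,y,\delta_{s'},\delta_s)$ at price $1/\pi_s(p)$ gives the term $s'<s$ of~\eqref{eq:old}, and the term $s'=s$ never binds. Theorem~\ref{thm:dual} also allows chains of comparisons that pass through other programs and other outcome levels.

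\subsection{Sharp bounds on counterfactual parameters}

For target distributions $\nu^1,\dots,\nu^m$, let $\overline\tau(h_1,\dots,h_m)$ be the right-hand side of~\eqref{eq:dual} for the parameter $\sum_k\int h_k\,d\nu_F^k$.

\begin{theorem}\label{thm:cf}
Maintain Assumptions~\ref{ass:stab}, \ref{ass:roy} and~\ref{ass:mon} and the implications~\eqref{eq:pin} of Assumption~\ref{ass:cont}.
\begin{enumerate}[(a)]
\item For any target distribution and any $y$, the identified set of $\nu(y)$ is an interval with endpoints
\[
\inf_{y'>y}\bigl[-\overline\tau(-\I\{\cdot<y'\})\bigr]\qquad\text{and}\qquad\overline\tau(\I\{\cdot\le y\}).
\]
The upper endpoint is attained.
\item Distributions $(\eta^1,\dots,\eta^m)$ on $\mY$ belong to the joint identified set of $(\nu^1,\dots,\nu^m)$ if and only if
\[
\sum_k\int h_k\,d\eta^k\ \le\ \overline\tau(h_1,\dots,h_m)\quad\text{for all continuous }h_1,\dots,h_m.
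\]
\end{enumerate}
\end{theorem}

Part (a) gives the sharp bounds on both $F_j(y|p,s)$ and $\theta(y)$. Part (b) is functional sharpness. Applied to the distributions of $Y_j$ and $Y_k$, it determines the identified sets of quantile treatment effects and of rank-dependent welfare comparisons. The identified set of $\E[Y_j-Y_k]$ is $[-\overline\tau(-\mathrm{id},\mathrm{id}),\ \overline\tau(\mathrm{id},-\mathrm{id})]$.

A family that attains a bound may jump in $s$, so the rest of Assumption~\ref{ass:cont} might tighten the bounds. Ordinary smoothing does not settle this question, because it destroys (F1). For outcomes with infinitely many values we use the following condition.

\begin{definition}
A family $F^0\in\mF$ \emph{varies slowly} if $G_j^0(y|s)$ is continuously differentiable in $s$ for $j\in\mJ$, and for every $\varepsilon>0$ there is a $\delta>0$ such that $f(s')\le(1+\varepsilon)f(s)$ whenever $|s-s'|\le\delta$ and $f(s)$ is one of
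\[
\pi_s(p)\bigl[F_j^0(y'|p,s)-F_j^0(y|p,s)\bigr],\quad\pi_s(p)\bigl[F_k^0(y|p,s)-F_j^0(y|p,s)\bigr],\quad-\partial_sG_j^0(y|s),
\]
with $y<y'$ in the first, $j\succ_pk$ in the second, and $j\in\mJ$ in the third.
\end{definition}

The lognormal design of BHLMR varies slowly once outcomes are censored to a compact interval of $(0,\infty)$. The relevant densities, atoms, gaps and derivatives then either vanish identically or extend to positive continuous functions on a compact set.

\begin{theorem}\label{thm:cont}
Let $S$ have a positive density on $\mS=[0,1]$, let the cutoffs lie in $[0,1)$, and let $\pi_s(p)$ be continuous in $s$. Suppose the data come from a model satisfying Assumptions~\ref{ass:stab}--\ref{ass:mon}, with one-sided continuity at $0$ and $1$, and call its family $F^0$. Suppose that \textup{(a)} $\mY$ is finite, or \textup{(b)} $F^0$ varies slowly.

Then, for every $F\in\mF$ and every finite collection of target distributions, there are families $F^n\in\mF$ satisfying Assumption~\ref{ass:cont} such that $\nu_{F^n}(y)\to\nu_F(y)$ for each target and each $y$. Hence the endpoints in Theorem~\ref{thm:cf}\textup{(a)} are sharp under Assumptions~\ref{ass:stab}--\ref{ass:mon}, and the set in Theorem~\ref{thm:cf}\textup{(b)} is the weak closure of the identified set under these assumptions.
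\end{theorem}

\subsection{What the closed-form bounds miss}

Let $E_1,\dots,E_r$ be nonempty subsets of $\{1,\dots,d\}$, with $r\ge1$, and let $b_1,\dots,b_r\in[0,d]$. Define the packing polytope
\[
Q=\Bigl\{z\in[0,1]^d:\ \sum_{n\in E_i}z_n\le b_i,\ \ i=1,\dots,r\Bigr\}.
\]

\begin{theorem}\label{thm:packing}
Let $J=2$, $\mC(p)=\{0\}\cup p$ and $\mY=\{0,1,\dots,2d+1\}$.
\begin{enumerate}[(a)]
\item For every $Q$, there are data with $3+r+\sum_i|E_i|$ grades, compatible with Assumptions~\ref{ass:stab}--\ref{ass:mon}, and a cell $(p^*,s^*)$ such that the identified set of
\[
z_n=d\,F_1(2n|p^*,s^*)-(n-1),\qquad n=1,\dots,d,
\]
is exactly $Q$. Theorem~2 of BHLMR gives only $0\le z_n\le1$. The reform that lowers $c_1$ to $s^*$ has $\theta(2n)=\kappa(z_n-1)$ for a known $\kappa>0$, and $\theta=0$ at the other points of $\mY$.
\item For every $d\ge2$, there are data compatible with Assumptions~\ref{ass:stab}--\ref{ass:mon} and a cell $(p^*,s^*)$ such that $F_1(2|p^*,s^*)$ is point identified, while no price system with fewer than $d$ distinct outcome levels $y_i$ improves on the bounds $[0,1]$. In particular, Theorem~2 of BHLMR gives $[0,1]$.
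\end{enumerate}
\end{theorem}

Relabel the outcomes so that the gap between levels $2n$ and $2n+1$ is any given $w_n>0$. The sharp lower bound on the mean effect of the reform in (a) is then $\kappa(\sum_nw_n-\max_{z\in Q}\sum_nw_nz_n)$, so computing it amounts to solving a packing linear program. This class of polytopes is large. De Loera and Onn (2006) prove that every rational polytope $\{x\ge0:Ax=b\}$ is a one-to-one coordinate projection of a polytope of nonnegative three-way tables with prescribed line sums. After rescaling, such a polytope of tables is a face of some $Q$.

\subsection{Numerical illustration}

The gain does not require an elaborate design. Take three programs, $S$ uniform on $[0,1]$, and $\mY=\{0,1\}$, where $0$ means low earnings. At every grade, half of the students submit $(1,2,3)$ and half submit $(1,3,2)$. The probability of low earnings is $0.1$ in the first choice, $0.2$ in the second, $0.3$ in the third and $1$ in the outside option. Program~1 has capacity $1/2$ and the others never fill, so $c_1=1/2$.

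The reform halves the capacity of program~1. Students with grades in $[1/2,3/4)$ move to their second choice, and the true effect is $\theta(0)=0.025$. Table~\ref{tab:num} reports the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
Method & Bounds on $\theta(0)$\\ \hline
BHLMR, without monotonicity & $[0,\ 0.225]$\\
BHLMR, with monotonicity & $[0,\ 0.225]$\\
Sharp bounds & $[0,\ 0.125]$\\ \hline
\end{tabular}
\medskip
\caption{Effect of the capacity cut on the share of low earners.}
\label{tab:num}
\end{table}

The Roy restriction puts a mover's probability of low earnings in $[0.1,1]$, which gives the first row. Expression~\eqref{eq:old} equals $0.2+1-0.1>1$ and its lower counterpart is negative, which gives the second.

For the third row, put the price $1/4$ on the comparison of program~2 at $y=0$ between the windows $[0,1/2)$ and $[1/2,3/4)$. Every mover's second choice is at least as good as program~2, so the adjusted payoff of a mover is at most zero. Below the cutoff, $G_2(0|s)\le(0.2+1)/2=0.6$. Hence $\theta(0)\le(0.6-0.1)/4=0.125$.

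This value is attained by giving the second and third choices the probabilities $(0.2,1)$ for $s\le1/2$ and $(0.6,0.6)$ for $s>1/2$. Using $(0.1,0.1)$ for $s>1/2$ instead attains zero. By Theorem~\ref{thm:cont}, neither endpoint moves when continuity is imposed everywhere.

\section{Discussion and extensions}\label{sec:ext}

\subsection{Program-specific scores}

The general model of BHLMR has a vector $S$ and program-specific scores $S_j=s_j(S)$, although their theorems treat the scalar case. Proposition~\ref{prop:vector} extends Theorems~\ref{thm:dual} and~\ref{thm:cf} to population parameters in that model, under Assumptions~\ref{ass:stab}, \ref{ass:roy} and~\ref{ass:mon}. The windows for program $j$ become intervals of $S_j$. We do not prove an analogue of Theorem~\ref{thm:cont} in this case.

\subsection{Unbounded outcomes}

If realized outcomes are bounded, compactness of $\mY$ costs nothing for $\theta(y)$ or $F_j(y|p,s)$. Censor all potential outcomes to an interval whose interior contains $y$ and the support of $Y$. This preserves the data, the assumptions and the parameter. When realized outcomes are unbounded, Proposition~\ref{prop:real} gives the sharp bounds by adding a tail penalty at the lowest and highest grades.

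\subsection{Inference}

Suppose the cutoffs are not atoms of $S$, and both $\mu_0$ and $\lambda$ use only interval windows. Then $\Gamma(\tau,\lambda)$ is the mean of a function of one student's record $(P,S,Y)$, known up to the probabilities of the intervals. It can therefore be estimated without estimating a CDF for each list, which avoids the sparse cells that lead BHLMR to smooth across rankings. Any fixed $\lambda$ gives a valid bound, so prices may be chosen on a separate sample. Inference on the infimum itself is beyond the scope of this paper.

\appendix
\numberwithin{equation}{section}

\section{Proofs of results in the main text}\label{app:proofs}

We use three standard facts. A \emph{Carath\'eodory function} $f(u,w)$ is continuous in $u$ and measurable in $w$.
\begin{enumerate}[(i)]
\item The Markov kernels from a probability space to a compact metric space, modulo null sets, form a compact convex set in the weakest topology that makes integrals of bounded Carath\'eodory functions continuous (Warga, 1972, Chapter~IV; Castaing and Valadier, 1977, Chapter~V).
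\item On a compact metric space, the maximum of a Carath\'eodory function over the nonempty zero set of another is measurable and has a measurable maximizer (Aliprantis and Border, 2006, Corollary~18.8 and Theorem~18.19).
\item Let $X$ be compact and convex and $\Lambda$ convex. If $\phi$ is real, affine in each argument and continuous on $X$, then $\max_X\inf_\Lambda\phi=\inf_\Lambda\max_X\phi$ (Fan, 1953).
\end{enumerate}
The set $R(p,s,v)$ is the zero set of the Carath\'eodory function
\[
\rho(u,p,s,v)=\sum_{j\succ_pk}(u_k-u_j)^++\sum_{k\in\mA(p,s)}\bigl|u_k-H_k^{-1}(v|p,s)\bigr|.
\]

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
\emph{Step 1: validity.} Let $F$ satisfy (F1) and (F2). Its quantile vector lies in $R(p,s,v)$. Using that vector in~\eqref{eq:gamma} gives
\begin{equation}\label{eq:weak}
\Gamma(\tau,\lambda)\ \ge\ \tau(F)+\sum_i\lambda_i\int G_{j_i}(y_i|s)\,(\omega_i-\omega_i')(ds).
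\end{equation}
If $F\in\mF$, the sum is nonnegative by~\eqref{eq:comp}. This proves ``$\le$'' in~\eqref{eq:dual}. In Steps 2--4 the payoffs are regular.

\emph{Step 2: a compact relaxation.} The \emph{base measures} are the distribution $\Pb_S$ of $S$ and the point masses $\delta_t$ at all $t\in\mS$ that are not atoms of $\Pb_S$. They are mutually singular, and each window has a bounded density with respect to exactly one of them.

For a base measure $\beta$, give $(p,s,v)$ the distribution $\pi_s(p)\,\beta(ds)\,dv$. Let $X_\beta$ be the set of kernels from $(p,s,v)$ to $\mY^{J+1}$ under which $\rho$ has integral zero. By (i) and (ii), $X_\beta$ is nonempty, compact and convex. By Tychonoff's theorem, so is $X=\prod_\beta X_\beta$.

For $x\in X$, an expectation over a window is computed with the component of $x$ that belongs to its base measure. This defines $\tau(x)$. For $j\in\mJ$, a continuous nonincreasing function $h$, and $\omega\le\omega'$, it also defines
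\[
\Delta_{j,h,\omega,\omega'}(x)=\E^x_\omega[h(u_j)]-\E^x_{\omega'}[h(u_j)].
\]
All these functions are continuous and affine on $X$. Let $X^+$ be the compact convex set on which every $\Delta$ is nonnegative. The quantile vector of any $F\in\mF$ defines a point of $X^+$ with the same value of $\tau$.

\emph{Step 3: each $x\in X^+$ yields an admissible family.} Integrate out $v$ and take marginals. The $\Pb_S$-component of $x$ gives a Borel family $F'$ that satisfies (F1) and (F2) at almost every grade. Define a second family $F''$ to be $F'$ at the atoms of $\Pb_S$, and to come from the $\delta_t$-component at every other grade $t$. Then $F''$ satisfies (F1) and (F2) at every grade, but it need not be measurable. We show that the two families have the same $G_j$ almost everywhere.

Fix $j\in\mJ$ and $h$. Put $\gamma'(s)=\int h\,dG_j'(\cdot|s)$ and define $\gamma''$ likewise. The inequalities between two point windows say that $\gamma''$ is nonincreasing on $\mS$. Those between $\delta_t$ and interval windows say that
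\[
\E\bigl[(\gamma''(t)-\gamma'(S))\,\I\{S\in I\}\bigr]\ge0\quad\text{for every interval }I\subseteq[t,\infty).
\]
Hence $\gamma'\le\gamma''(t)$ almost everywhere on $[t,\infty)$. In the same way, $\gamma'\ge\gamma''(t)$ almost everywhere on $(-\infty,t]$.

Apply this to all $t$ in a countable dense subset of $\mS$. Outside a countable set, each $s\in\mS$ is a continuity point of $\gamma''$ and a limit of such $t$ from both sides. So $\gamma'(s)=\gamma''(s)$ for almost every such $s$. The countable set consists of atoms, where equality holds by definition, and a null set.

Now let $h$ range over a countable uniformly dense set of continuous nonincreasing functions. It follows that $G_j'(\cdot|s)=G_j''(\cdot|s)$ for all $j\in\mJ$ outside one Borel null set $N$. Enlarge $N$ so that $F'$ satisfies (F1) and (F2) off $N$, and so that $N$ contains the finitely many grades that are atoms of $\mu_0$ but not of $\Pb_S$.

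Set $F=F'$ off $N$ and $F=F''$ on $N$. This family is measurable for the completion of $\Pb_S$ and satisfies (F1) and (F2) everywhere. It has $G_j=G_j''$ at every grade. Since $\I\{\cdot\le y\}$ is a bounded limit of continuous nonincreasing functions, (F3) follows. Finally, $\tau(F)=\tau(x)$.

\emph{Step 4: no duality gap.} Let $\Lambda$ be the convex cone of finite nonnegative combinations $\psi$ of the functions $\Delta$. The infimum of $\tau(x)+\psi(x)$ over $\Lambda$ is $\tau(x)$ on $X^+$ and $-\infty$ elsewhere. By Steps 2 and 3 and fact (iii),
\[
\sup_{\mF}\tau=\sup_{X^+}\tau=\inf_{\psi\in\Lambda}\ \max_{x\in X}\,\{\tau(x)+\psi(x)\}.
\]
For fixed $\psi$, only finitely many components of $x$ enter, and they can be chosen independently. Take $\mu$ to be the sum of their base measures. By (ii), the inner maximum is~\eqref{eq:gamma} with functions $h_i$ in place of the indicators $\I\{\cdot\le y_i\}$.

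Each $h_i$ is uniformly within $\varepsilon$ of a constant plus a finite nonnegative combination of such indicators. The constant contributes nothing, because $\omega_i-\omega_i'$ has total mass zero. The approximation changes the value by at most $2\varepsilon\sum_i\lambda_i$. Thus $\inf_\lambda\Gamma(\tau,\lambda)\le\sup_{\mF}\tau$.

\emph{Step 5: general payoffs.} Let regular payoffs decrease to $g$, and call their parameters $\tau_n$. If $X^+$ is nonempty, the continuous functions $\tau_n$ decrease to $\tau$ on this compact set. So $\tau$ attains its maximum there, and $\max_{X^+}\tau_n\downarrow\max_{X^+}\tau$. By Step 3, the maximum is attained in $\mF$. Since $\Gamma(\tau,\lambda)\le\Gamma(\tau_n,\lambda)$, Step 4 gives ``$\ge$'' in~\eqref{eq:dual}. If $X^+$ is empty, the same inequality shows that the infimum is $-\infty$. The last claim of the theorem is the case $\tau=0$.
\end{proof}

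\begin{proof}[Proof of Theorem~\ref{thm:cf}]
\emph{Part (a).} The set is an interval because $\mF$ is convex and $\nu_F(y)$ is affine in $F$. Theorem~\ref{thm:dual} gives the upper endpoint. By right continuity,
\[
\inf_F\nu_F(y)=\inf_{y'>y}\ \inf_F\int\I\{u<y'\}\,\nu_F(du),
\]
and Theorem~\ref{thm:dual} evaluates the inner infimum.

\emph{Part (b).} Apply Steps 2 and 3 above, with $N$ enlarged for all $m$ targets at once. The identified set is then the image of $X^+$ under an affine map that is continuous for weak convergence. It is therefore compact and convex, and by Theorem~\ref{thm:dual} its support function is $\overline\tau$. The Hahn--Banach separation theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Work with the masses $m_j(y,p,s)=\pi_s(p)F_j(y|p,s)$, set to zero where $\pi_s(p)=0$. The masses $m^0$ of $F^0$ are continuous in $s$. Any family whose masses are continuous in $s$ satisfies Assumption~\ref{ass:cont}.

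Call $0$, $1$, the cutoffs and the atoms of the targets' measures \emph{knots}. Fix consecutive knots $c<c'$, and for each list let $a=p(B(c))$. By both lines of~\eqref{eq:pin},
\begin{equation}\label{eq:pinmass}
m_a(\cdot,p,s)=m_a^0(\cdot,p,s)\quad\text{for all }s\in[c,c'].
\end{equation}
On the open interval, \eqref{eq:pinmass} is all that (F1) requires.

\emph{Case (a), Step 1: removing the jumps of $G$.} View $m(s)$ as a finite vector. The requirements that each $m_j(\cdot,p,s)$ be a distribution function of total mass $\pi_s(p)$, together with (F2) and~\eqref{eq:pinmass}, form a system $Am\le q(s)$. The matrix $A$ is fixed and $q$ is continuous on $[c,c']$. The vector $G(s)=(G_j(y|s))_{j\in\mJ,y\in\mY}$ equals $Cm(s)$ for a fixed matrix $C$. By Fourier--Motzkin elimination,
\[
\{Cm:Am\le q(s)\}=\{x:Wx\le e(s)\},
\]
with $W$ fixed and $e$ continuous.

Suppose $\zeta=G(s_0)-G(s_0-)$ is nonzero for some $s_0\in(c,c']$. Its entries are nonpositive. With $W_i$ denoting the rows of $W$, define
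\[
\sigma^*(s)=\min\Bigl\{1,\ \min_{i:\,W_i\zeta>0}\frac{e_i(s)-W_iG(s)}{W_i\zeta}\Bigr\}\ \ge\ 0.
\]
As $s\uparrow s_0$, each numerator tends to $e_i(s_0)-W_iG(s_0-)\ge W_i\zeta$, so $\sigma^*(s)\to1$. We can therefore choose a continuous nondecreasing $\sigma$ on $[c,s_0)$ with $0\le\sigma\le\sigma^*$ that tends to $1$ at $s_0$ and vanishes outside an arbitrarily short left neighborhood of $s_0$ in $(c,c')$.

Add $\sigma(s)\zeta$ to $G(s)$ for $s<s_0$. The new function is nonincreasing, satisfies $WG\le e$, and is left continuous at $s_0$. Its other jumps are unchanged. A right jump is removed in the same way, with $\zeta=G(s_0)-G(s_0+)$ and $\sigma$ falling from $1$ to $0$ to the right of $s_0$.

There are countably many jumps, and their sizes are summable. Remove them in turn, using neighborhoods of total length less than $\eta$. The corrections converge uniformly. The limit $\widetilde G$ is continuous and nonincreasing and satisfies $W\widetilde G\le e$. It equals $G$ at $c$, at $c'$, and outside a set of length $\eta$.

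\emph{Case (a), Step 2: recovering the cells.} By the theorems of Lusin and Tietze, there is a continuous $\widehat m$ that equals $m$ at $c$, at $c'$, and outside a set of length $\eta$. Let $\widetilde m(s)$ be the Euclidean projection of $\widehat m(s)$ on the nonempty polytope
\[
\{m:Am\le q(s),\ Cm=\widetilde G(s)\}.
\]
By Hoffman (1952), nonempty polyhedra with a fixed constraint matrix are Lipschitz in the right-hand side, in Hausdorff distance. Hence $\widetilde m$ is continuous. It equals $m$ at $c$, at $c'$, and outside a set of length $2\eta$.

The values at the knots are unchanged, so the pieces join into a continuous admissible family. Letting $\eta\to0$ in~\eqref{eq:target} proves case (a).

\emph{Case (b).} Given $\varepsilon>0$, take $\delta$ from the definition of slow variation. Let $0<\eta\le\min\{\delta,\varepsilon\}$ and $\alpha=(1+\varepsilon)^{-2}$. Draw $\xi$ uniformly on $[c,c']$, and let $\chi_\xi(s)$ be the point of $[c,c']$ nearest to $s+\eta(s-\xi)$. The map $\chi_\xi$ is nondecreasing and $(1+\eta)$-Lipschitz. It fixes $c$ and $c'$ and moves no point by more than $\eta$.

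For bounded measurable $f$, put $\bar f(s)=\E f(\chi_\xi(s))$. This is a moving average over an interval of fixed positive length, so it is continuous on $[c,c']$. It equals $f$ at both knots, and it tends to $f$ at every Lebesgue point as $\eta\to0$. Define
\[
\widetilde m=m^0+\alpha(\bar m-\bar m^0)=\alpha\bar m+(m^0-\alpha\bar m^0).
\]
The first expression shows that $\widetilde m$ is continuous in $s$, has total masses $\pi_s(p)$, and satisfies~\eqref{eq:pinmass}. At a knot it equals $(1-\alpha)m^0+\alpha m$. Thus the pieces join, and (F1) holds everywhere.

It remains to check that $\widetilde m$ is nondecreasing in $y$ and satisfies (F2) and (F3). We use the second expression. The term $\bar m$ has all three properties, because $m$ has them and $\chi_\xi$ is nondecreasing. For the other term, let $f$ be of the first or second type in the definition of slow variation. Then $f-\alpha\bar f\ge(1-\alpha(1+\varepsilon))f\ge0$, which gives the first two properties. For the third, let $f=-\partial_sG_j^0(y|\cdot)$. For each $\xi$ and almost every $s$,
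\[
-\partial_s\bigl[G_j^0(y|s)-\alpha G_j^0(y|\chi_\xi(s))\bigr]=f(s)-\alpha f(\chi_\xi(s))\chi_\xi'(s)\ \ge\ \bigl(1-\alpha(1+\varepsilon)^2\bigr)f(s)=0.
\]
The bracket is Lipschitz in $s$, hence nonincreasing, and so is its average over $\xi$. Right continuity in $y$ follows from dominated convergence.

So $\widetilde m$ is admissible. As $\varepsilon\to0$, for each $y$ it tends to $m$ at the knots and at almost every grade. Dominated convergence in~\eqref{eq:target} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
The distribution of $Y_1$ will store the numbers $z_n$. The distribution of $Y_2$ will add them up, one term per grade.

\emph{Step 1: the data.} Let $T=r+\sum_i|E_i|$. \emph{Stage} $t\in\{-2,\dots,T\}$ is the grade $T-t$, and all stages are equally likely. Assumption~\ref{ass:mon} says that $G_j$ is nondecreasing in $t$. Put $c_1=T+1$ and $c_2=T+2$, so that at stages $t\ge0$ nobody is admitted and $Y_0$ is observed.

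Split stages $1,\dots,T$ into $r$ consecutive blocks. Block $i$ has one stage that \emph{reads} each $n\in E_i$, in increasing order of $n$, followed by one \emph{test} stage.

Let $K=(d+1)T$ and $M=2Kd+2d$. We rescale masses so that each stage has mass $2M$, and write $N_j^t(y)=2M\,G_j(y|T-t)$. Put $\Phi_t(0)=0$ and, for $n=1,\dots,d$,
\[
\Phi_0(n)=nK,\qquad\Phi_{t+1}(n)=\begin{cases}\Phi_t(n)&\text{if stage $t$ reads $n$},\\ \Phi_t(n)+d+1&\text{otherwise}.\end{cases}
\]
Since $0\le\Phi_t(n)-nK\le K$, the differences $\phi_t(n)=\Phi_t(n)-\Phi_t(n-1)$ lie in $[0,2K]$. Stage $t\ge0$ consists of the following groups, where $n=1,\dots,d$.
\begin{center}\small
\begin{tabular}{llcl}
\hline
Group & Mass & $Y_0$ & List\\ \hline
register $n$ & $1$ & $2n$ & $(2,1)$ if $t=0$; $(1,2)$ if $t$ reads $n$; else $(1)$\\
padding $n$ & $\phi_t(n)$ & $2n-1$ & $(1,2)$\\
padding $n$ & $2K-\phi_t(n)$ & $2n-1$ & $(1)$\\
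carrier & $b_i$ at test $i$; else $d$ & $1$ & $(2)$\\
slack & see below & $2d+1$ & $(2)$\\
remainder & see below & $0$ & $(1)$\\ \hline
\end{tabular}
\end{center}
The slack group brings the mass that lists program~2 to $M$. The remainder brings the total to $2M$. Both masses are nonnegative by the choice of $M$.

Define $a_0=2M-(2K+1)d$ and $a_n=a_0+2Kn+n-1$ for $n\ge1$. At every stage $t\ge0$, $a_0$ is the mass of students who do not list program~1 or have $Y_0=0$. Likewise, $a_n$ is the mass of those who do not list it or have $Y_0\le2n-1$.

At stage $-1$, everyone submits $(1)$ and is admitted. The observed outcomes have $N_1^{-1}(0)=a_0$ and $N_1^{-1}(2n-1)=N_1^{-1}(2n)=a_n$. At stage $-2$, everyone submits $(2)$ and is admitted, with $N_2^{-2}(y)=M$ for $0\le y\le2d$. Finally, $p^*=(2,1)$ and $s^*=T$.

\emph{Step 2: every model has $z\in Q$.} Fix a model that satisfies the assumptions and a stage $t\ge0$. A student who lists program~1 has $Y_1\ge Y_0$, so $N_1^t(2n-1)\le a_n$. Monotonicity from stage $-1$ gives equality. Hence every student counted in $a_n$ has $Y_1\le2n-1$. In the same way, every student counted in $a_0$ has $Y_1=0$.

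It follows that the padding and the remainder have $Y_1=Y_0$, and that register $n$ has $Y_1\in\{2n,2n+1\}$. Let $z_n^t$ be the mass of register $n$ with $Y_1=2n$. Then $N_1^t(2n)=a_n+z_n^t$, so $z_n^t\ge z_n^0$ by monotonicity. The cell $(p^*,s^*)$ consists of the $d$ registers at stage $0$, so $z_n^0=z_n$.

Turn to program~2. For $n=0,\dots,d$, let
\[
\ell_t(n)=N_2^t(2n)-M-\Phi_t(n).
\]
Students with list $(1,2)$ have $Y_0\le Y_2\le Y_1$. So the padding with that list has $Y_2=Y_0$, and a mass of at least $z_n$ has $Y_2=2n$ when the stage reads $n$. We obtain four facts.
\begin{enumerate}[(1)]
\item $\ell_t(0)\ge0$, by monotonicity from stage $-2$.
\item $\ell_t(n)\ge\ell_t(n-1)$, and $\ell_t(n)\ge\ell_t(n-1)+z_n$ if stage $t$ reads $n$.
\item If stage $t$ reads $n$, then $\ell_{t+1}(n)\ge\ell_t(n)$, by monotonicity and $\Phi_{t+1}(n)=\Phi_t(n)$.
\item At test $i$, $\ell_t(n)\le b_i$. Indeed, $Y_2\le2n$ is possible only for the mass $M$ that does not list program~2, for padding of mass $\Phi_t(n)$, and for the carrier.
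\end{enumerate}
By (1)--(3) and induction along block $i$, the stage $t+1$ that follows the reading of $n$ has $\ell_{t+1}(n)\ge\sum_{k\in E_i,\,k\le n}z_k$. Taking $n=\max E_i$ and using (4) gives $\sum_{n\in E_i}z_n\le b_i$.

\emph{Step 3: every $z\in Q$ is attained.} At stages $-2$ and $-1$, put $Y_0=0$ and give $(Y_1,Y_2)$ the marginals $N_1^{-1}$ and $N_2^{-2}$. At a stage $t\ge0$, assign outcomes as follows.
\begin{itemize}
\item Every unlisted program has outcome $0$.
\item In the padding, slack and remainder groups, listed programs have outcome $Y_0$.
\item In register $n$, a mass $z_n$ has $Y_1=2n$ and the rest has $Y_1=2n+1$. Put $Y_2=Y_1$ if the list is $(1,2)$, and $Y_2=2d+1$ if it is $(2,1)$.
\item In the carrier, a mass $\sigma_t$ has $Y_2=1$ and the rest has $Y_2=2d+1$. Here $\sigma_0=0$, and $\sigma_t$ is the sum of the $z_n$ read at earlier stages of the current block.
\end{itemize}
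The last rule is feasible because $\sigma_t\le d$, and $\sigma_t\le b_i$ at test $i$. The model reproduces the data and satisfies Assumptions~\ref{ass:stab} and~\ref{ass:roy}. Assumption~\ref{ass:cont} is vacuous on a finite set of grades.\footnote{The identified set of $z$ is the same with a continuous grade. Fill each gap between adjacent grades with the linear mixture of the two joint distributions of $(P,Y_0,Y_1,Y_2)$. The resulting models satisfy Assumptions~\ref{ass:stab}--\ref{ass:mon}, their data do not depend on $z$, and Step~2 still applies at the integer grades.}

We check Assumption~\ref{ass:mon}. The function $N_1^t$ is the same for all $t\ge0$. It exceeds $N_1^{-1}$ by $z_n$ at $2n$ and equals it at the other points of $\mY$. For program~2, $N_2^t(0)=M$, and for $y\in\{2n-1,2n\}$ and $t\ge0$,
\[
N_2^t(y)=M+\Phi_t(n)+e_t(y),\qquad\sigma_t\le e_t(y)\le d+1.
\]
Here $e_t(y)$ is the mass of the carrier and of the register being read, if any, with $Y_2\le y$. Clearly $N_2^0\ge N_2^{-1}$. If stage $t$ does not read $n$, then $\Phi(n)$ rises by $d+1$, so $N_2^{t+1}(y)\ge N_2^t(y)$. If it reads $n$, the same conclusion follows from
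\begin{equation}\label{eq:link}
e_t(y)\le\sigma_t+z_n=\sigma_{t+1}\le e_{t+1}(y).
\end{equation}
Thus the identified set is $Q$. It contains $0$, so the data are compatible with the assumptions.

\emph{Step 4: the rest of part (a).} At stages $t\ge0$ we have $L_1=0$. The bounds $U_1(2n|\cdot)$, weighted by mass, sum to $a_n+1$, and at stage $0$ the cell $p^*$ contributes $n$ to that sum. The largest weighted sum of the $L_1(2n|\cdot)$ is $a_n$, at stage $-1$. The bounds of BHLMR on $F_1(2n|p^*,s^*)$ are therefore
\[
\frac{a_n-(a_n+1-n)}d=\frac{n-1}d\qquad\text{and}\qquad\min\Bigl\{\frac nd,\frac{a_n+1}d\Bigr\}=\frac nd.
\]
The reform admits to program~1 the students at stage $0$ who list it. By Step 2, the only change in outcomes is that a mass $1-z_n$ moves from $2n$ to $2n+1$. This gives the formula for $\theta$, with $\kappa=1/(2M(T+3))$.

\emph{Step 5: part (b).} Take $r=1$, $E_1=\{1,\dots,d\}$ and $b_1=0$. At stage $0$, let only register~1 submit $(2,1)$, and let the other registers submit $(1)$. Steps 2 and 3 go through with $z_n$ defined as $z_n^0$. Hence $F_1(2|p^*,s^*)=z_1=0$.

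A price system with fewer than $d$ outcome levels has no $y_i$ in $[2n-1,2n+1)$ for some $n$. Apply the construction of Step 3 to $z=(1,0,\dots,0)$, but set $\sigma_t=0$ at all stages after the one that reads $n$. The test stage is then feasible. The only inequality of Step 3 that can fail is~\eqref{eq:link} for this $n$, and it concerns only outcome levels in $[2n-1,2n+1)$.

This model therefore satisfies (F1), (F2) and every comparison in the price system, and it has $F_1(2|p^*,s^*)=1$. By~\eqref{eq:weak}, the upper bound from the price system is at least $1$. No valid lower bound exceeds the true value $0$.
\end{proof}

\section{Additional results}

In the first proposition, $S$ is a vector and $B(s)=\{j:s_j(s)\ge c_j\}$. Assumption~\ref{ass:mon} now says that the distribution of $Y_j$ given $S_j=t$ is stochastically nondecreasing in $t$ outside a null set.

\begin{proposition}\label{prop:vector}
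Let $\mu_0$ be the distribution of $S$ and let $\mA(p,s)=\{p(B(s))\}$. In comparisons for program $j$, let the windows be the distributions of $S$ given $S_j\in I$, for intervals $I$ of positive probability, ordered as the intervals are. Then Theorems~\ref{thm:dual} and~\ref{thm:cf} hold for the identified sets under Assumptions~\ref{ass:stab}, \ref{ass:roy} and~\ref{ass:mon}.
\end{proposition}

\begin{proof}
Repeat the proofs with $\Pb_S$ as the only base measure. Only Step 3 changes. Take $x\in X^+$, $j\in\mJ$ and a continuous nonincreasing $h$. Let $\gamma_n(S_j)$ be the mean of $h(u_j)$ given the dyadic interval of length $2^{-n}$ that contains $S_j$. Since $x\in X^+$, $\gamma_n$ is nonincreasing across the intervals of positive probability.

By martingale convergence, $\E^x[h(u_j)\mid S_j=t]$ is nonincreasing outside a null set. A countable dense set of functions $h$ gives Assumption~\ref{ass:mon}. The kernel $x$ is concentrated on the Roy sets, so it defines a model that satisfies Assumptions~\ref{ass:stab} and~\ref{ass:roy} and reproduces the data.
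\end{proof}

For the second proposition, return to a scalar grade, and suppose $\mS$ has a smallest element $\underline s$ and a largest element $\overline s$. Outcomes are real and may be unbounded. An increasing homeomorphism maps $[-\infty,\infty]$ onto a compact interval, so Theorem~\ref{thm:dual} applies with $\mY=[-\infty,\infty]$.

Call a family \emph{proper} if it puts no mass at $\pm\infty$. A \emph{tail penalty} is a continuous function $k:[-\infty,\infty]\to[0,\infty]$ that is finite exactly on $\mathbb R$. Put
\[
\tau_k(F)=\tau(F)-\sum_{j\in\mJ}\Bigl(\int k\,dG_j(\cdot|\underline s)+\int k\,dG_j(\cdot|\overline s)\Bigr).
\]
This is again a parameter.

\begin{proposition}\label{prop:real}
Let the payoffs of $\tau$ be bounded and continuous at $u=-\infty$, as they are in Theorem~\ref{thm:cf}\textup{(a)}. Then the supremum of $\tau$ over proper admissible families equals $\sup_k\inf_\lambda\Gamma(\tau_k,\lambda)$.
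\end{proposition}

\begin{proof}
By Theorem~\ref{thm:dual}, the stated expression is $\sup_k\sup_{\mF}\tau_k$.

Let $F$ be proper and $\varepsilon>0$. Choose $r_n\uparrow\infty$ such that the $2J$ distributions in the penalty put total mass at most $\varepsilon2^{-n}$ outside $[-r_n,r_n]$. The tail penalty $k(u)=\sum_{n\ge1}\min\{1,(|u|-r_n)^+\}$ gives $\tau_k(F)\ge\tau(F)-\varepsilon$.

Conversely, let $F\in\mF$ have $\tau_k(F)>-\infty$. Then $G_j(\cdot|\underline s)$ and $G_j(\cdot|\overline s)$ put no mass at $\pm\infty$. By (F3), neither does any $G_j(\cdot|s)$, and hence neither does any $F_j(\cdot|p,s)$ with $j\in\mJ$.

In the quantile construction, $Y_0$ either has an identified distribution or lies below a listed program, so $Y_0<\infty$. Where $Y_0=-\infty$, replace it by $\min\{-n,Y_1,\dots,Y_J\}$. This gives proper admissible families whose values of $\tau$ tend to $\tau(F)\ge\tau_k(F)$ as $n\to\infty$.
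\end{proof}

\end{document}
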